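# GLOBAL MARGIN OPTIMALITY OF FACTORWISE SPECTRAL FLOW IN WIDE ATTENTION HEADS WITH GENERIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Per-head Muon orthogonalizes key and query updates separately, and its margin problem has stationary points with arbitrarily poor margins. We prove a global optimality theorem for its exact, momentum-free, continuous-time version, the factorwise polar flow. We consider one head, one supervised query per sequence, an exponentially tailed loss, almost every choice of token embeddings, and trajectories whose smallest logit margin passes a fixed threshold. At every width, the gradient weights converge. Moreover, either the normalized margin tends to the operator-norm optimum, or the smallest singular values of both factors on the data decay faster than every power of time. A conserved determinant excludes the second case under two conditions: the stacked initial factors have full row rank on the data, and each update stays in the row space of the opposite factor, as compact polar updates do. In dimension $d$, the rank condition holds for almost every initialization at width $2d$. At width $d-1$, the margin can be arbitrarily suboptimal on open sets of datasets and initializations.

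## 1 INTRODUCTION

Muon (Jordan et al., 2024) replaces a matrix update by an approximate polar factor. When the trained matrix enters the logits linearly, exact polar updates maximize the operator-norm margin (Fan et al., 2025). An attention head instead computes logits from a product $\widetilde W=\widetilde K\widetilde Q^\top$, and the optimizer acts on each factor.

Anonymous (2027) introduced the factorwise polar flow to ask which product is selected. That work proves optimality for trajectories that start near a certified optimum, and for trajectories along which an integrated coercivity diverges. It also constructs stationary points whose margin is an arbitrarily small fraction of the optimum. This leaves open whether a condition on the width and initialization can exclude all such points.

The usual stable-manifold argument does not apply. The vector field is discontinuous where the gradient loses rank, and solutions need not be unique. The gradient direction also responds to the factors increasingly quickly as the logits grow. An unused singular direction is unstable under a fixed gradient, but a rapidly moving gradient might cancel that instability. We show that, for generic data, it cannot.

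**Contributions.** The first two results concern almost every dataset with one supervised query per sequence, an exponentially tailed loss, and trajectories that pass a logit-margin threshold. The *normalized* margin at that time may be arbitrarily small.

- **Any width.** The gradient weights converge. If the limiting margin is below the operator-norm optimum, both factors approach rank deficiency on the data faster than every power of time (Theorem 4.1).
- **Wide heads.** Let the key differences and queries span spaces of dimensions $d_K$ and $d_Q$. For $h\ge d_K+d_Q$, the margin converges to the global optimum from every initialization of full stacked rank, under the row-space rule obeyed by compact polar updates (Theorem 5.2). No noise, regularization, alignment, or directional convergence is assumed. For cross-entropy on separable data, explicit initializations also reach the threshold (Corollary 5.3).
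- **Narrow heads.** With $d_K=d_Q=d$ and $h=d-1$, no positive fraction of the best width-$h$ margin is guaranteed (Proposition 6.1). The sufficient width $2d$ is thus optimal within a factor of two.

## 2 RELATED WORK

**Margins of spectral methods.** Fan et al. (2025) prove optimal margins for linear classifiers, and S. Wu et al. (2026) do so for attention with a directly trained product. Neither has a factorization. For homogeneous networks, Tsilivis et al. (2026) and Gronich & Vardi (2026) obtain KKT conditions, which the poor stationary points also satisfy. The closest work is Anonymous (2027), from which we take the flow, its normalization, the dissipation, and the soft-margin identity. Its cutoff-gap and coercivity hypotheses fail whenever $h>d_Q$, so its optimality theorems do not reach the heads in Theorem 5.2.

**Global results for factorized models.** Euclidean results of Gunasekar et al. (2018), Chizat & Bach (2020), and Sheen et al. (2024) assume convergence of normalized parameters or gradient directions. For squared-loss factorization, Kang et al. (2026) obtain global convergence of a smoothed polar flow from almost every initialization, given boundedness. Rhee et al. (2026) observe the conserved quantity of Lemma 5.1 when the factors are two vectors. To our knowledge, Theorem 5.2 is the first global margin theorem for an exact polar flow on a factorized model that needs no assumption on alignment or limiting behavior.

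**Methods.** Our threshold argument follows Lyu & Li (2020), and the dual view of gradient weights follows Ji & Telgarsky (2021). Dimension counts for generic data appear in Boumal et al. (2016) and Drusvyatskiy et al. (2016). The separation of sharp and smooth directions comes from the theory of active manifolds (Lewis, 2002). The main new tool is the energy in Appendix C.

## 3 PROBLEM SETTING

**Notation.** The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $Y^\dagger$ is the pseudoinverse. Singular values beyond the size of a matrix are zero. The probability simplex is $\mathcal P_M$, and $D_{\rm KL}$ is relative entropy.

**Model.** Each sequence has token embeddings in $\mathbb R^d$, one supervised query, a prescribed target key, and finitely many competitors. The query may be one of the keys. Index all target–competitor pairs by $j\in[M]$. Let $a_j$ be the target minus the competitor, and let $z_j$ be the query of that sequence. Put
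$$\Delta_j=a_jz_j^\top,\qquad m_j(W)=\langle W,\Delta_j\rangle,\qquad m_{\min}=\min_jm_j,\qquad \Delta(p)=\sum_jp_j\Delta_j .$$
There is no restriction on $M$ relative to $d$.

*Almost every dataset* refers to Lebesgue measure on all token embeddings, with lengths, masks, and target positions fixed. The linear map from tokens to key differences and queries is onto, so null sets can be checked in the latter variables.

The optimal margin is
$$\gamma=\max_{\|W\|_{\rm op}\le1}m_{\min}(W)=\min_{p\in\mathcal P_M}\|\Delta(p)\|_* .$$
For $h\ge d_Q$, it equals the Ky Fan margin $\gamma_h$ of Anonymous (2027).

**Assumption 3.1** (Loss). The loss $L$ is a $C^1$ function of the margins. There are $L_\infty$ and $\pi_j>0$ such that, uniformly as $u=m_{\min}(\widetilde W)\to\infty$,
$$L-L_\infty=(1+O(e^{-u}))\sum_j\pi_je^{-m_j(\widetilde W)},\qquad -\nabla L=\sum_j(1+O(e^{-u}))\,\pi_je^{-m_j(\widetilde W)}\Delta_j .$$

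We rescale $L$ so that $\pi\in\mathcal P_M$. The coefficients in the second sum, normalized to sum to one, are the *gradient weights* $\hat p$.

The assumption covers the exponential loss and the attention cross-entropy
$$L=\sum_i\ell_i,\qquad \ell_i=\log\Big(1+\sum_{j\text{ in sequence }i}e^{-m_j}\Big).\tag{3.1}$$
It also covers exact softmax attention with fixed token utilities $g_{ik}$ and smooth output losses $\ell_i$, provided the target utility $g_i^\star$ is strictly largest and $\ell_i'(g_i^\star)<0$. Expanding the softmax then gives $\pi_j=-\ell_i'(g_i^\star)(g_i^\star-g_{ik})$.

**Update rule.** A *solution* is an absolutely continuous pair $\widetilde K,\widetilde Q:[0,\infty)\to\mathbb R^{d\times h}$ satisfying, almost everywhere,
$$\dot{\widetilde K}\in\partial\|\cdot\|_*\big(-\nabla L(\widetilde W)\widetilde Q\big),\qquad \dot{\widetilde Q}\in\partial\|\cdot\|_*\big(-\nabla L(\widetilde W)^\top\widetilde K\big).\tag{3.2}$$
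We allow every $h\ge1$. Let $B_K$ and $B_Q$ be orthonormal bases of $\operatorname{span}\{a_j\}$ and $\operatorname{span}\{z_j\}$, and define
$$\widehat K=B_K^\top\widetilde K,\qquad \widehat Q=B_Q^\top\widetilde Q,\qquad X=\begin{pmatrix}\widehat K\\ \widehat Q\end{pmatrix}\in\mathbb R^{(d_K+d_Q)\times h}.$$

**Assumption 3.2** (Threshold). At some time, $m_{\min}(\widetilde W)\ge u_0$. Here $u_0$ is the constant in Lemma B.1, which depends only on the data and loss.

The inclusion permits arbitrary motion on the null spaces of a gradient. For the results in Section 5, we restrict this freedom.

**Assumption 3.3** (Row-space rule). At almost every time when $X$ has full row rank, the rows of $\dot{\widehat K}$ lie in the row space of $\widehat Q$, and the rows of $\dot{\widehat Q}$ lie in the row space of $\widehat K$.

The compact polar factor has the same row space as the gradient, so it obeys this rule. Solutions obeying the rule exist from every full-rank initialization (Appendix D).

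**Normalized dynamics.** Choose $\tau_0>0$ bounding both initial operator norms. Put $\tau=s+\tau_0$, $t=\log(\tau/\tau_0)$, and $\varepsilon=\tau^{-2}$. The pair $\theta=(K,Q)=(\widetilde K,\widetilde Q)/\tau$ lies in the set $\mathcal B$ of pairs of contractions. Write $W=KQ^\top$, and let primes denote $d/dt$. The dissipation
$$\mathcal D_Y(\theta)=\|YQ\|_*+\|Y^\top K\|_*-2\langle Y,W\rangle$$
is convex in $Y$ and is a sum of two nonnegative duality gaps. Since $\theta'+\theta\in\mathcal B$,
$$\langle Y,W'\rangle\le\mathcal D_Y(\theta)\quad\text{for all }Y,\qquad\text{with equality for }Y=\Delta(\hat p).\tag{3.3}$$

## 4 CONVERGENCE AND RANK COLLAPSE AT ANY WIDTH

**Theorem 4.1** (Optimality or collapse). *For almost every dataset, the following holds at every width, for every loss satisfying Assumption 3.1 and every solution satisfying Assumption 3.2.*

(a) *The gradient weights converge to some $p^\star$, and $W(t)z_j$ converges for each $j\in\operatorname{supp}p^\star$. Moreover, $\|W(t)\|_{\rm op}\to1$ and $m_{\min}(W(t))\to\mu\in(0,\gamma]$.*

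(b) *Either $\mu=\gamma=\|\Delta(p^\star)\|_*$, or*
$$\sigma_{d_K}(\widehat K(s))+\sigma_{d_Q}(\widehat Q(s))=O(s^{-\lambda})\qquad\text{for every }\lambda>0.\tag{4.1}$$

The theorem permits every choice of maximizer in (3.2). Part (a) needs neither a dual certificate nor an initialization near the limit. Part (b) has content when $h\ge\min\{d_K,d_Q\}$.

**Proof sketch.** Generic data admit finitely many stationary weight vectors, which leads to (a). At a stationary point, the factors saturate some singular directions of $\Delta(p^\star)$ and vanish on its other nonzero singular directions. A suboptimal point must omit at least one.

Let $\rho$ measure the factor gradients outside the saturated directions. These gradients dissipate at rate $\Omega(\rho)$, although they contribute only $o(\rho)$ to the relevant energy. The difficulty is that the saturated directions converge slowly and dominate the margin error. We remove their contribution by subtracting a reference value, driven by an auxiliary flow of weights. The remaining energy satisfies
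$$\mathcal E'\ge c(\rho+|\delta|^2)-Ce^{-t^2},\qquad |\mathcal E|=o(\rho+|\delta|^2),$$
where $\delta$ is the deviation from the reference weights. This gives (b) (Appendices A–C).

## 5 GLOBAL MAX-MARGIN CONVERGENCE IN WIDE HEADS

**Lemma 5.1** (Conserved determinant). *If $X(0)$ has full row rank and Assumption 3.3 holds, then $\det(XX^\top)$ is constant. Consequently, for some $c>0$,*
$$\sigma_{d_K+d_Q}(X(s))\ge c\,\tau(s)^{-(d_K+d_Q-1)} .$$

This polynomial lower bound is incompatible with (4.1).

**Theorem 5.2** (Global max-margin convergence). *For almost every dataset, the following holds. Let $h\ge d_K+d_Q$, let $X(0)$ have full row rank, and suppose Assumptions 3.1–3.3 hold. Then*
$$\lim_{s\to\infty}m_{\min}\!\left(\frac{\widetilde W(s)}{\|\widetilde W(s)\|_{\rm op}}\right)=\gamma ,$$
*and the gradient weights converge to a minimizer of $\|\Delta(p)\|_*$. Every accumulation point of the normalized product is a global margin maximizer. If the maximizer is unique, the normalized product converges to it.*

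At these widths, the rank condition holds for almost every initialization. For cross-entropy, the threshold can also be verified at initialization.

**Corollary 5.3** (Convergence from initialization). *Take the loss (3.1), almost any dataset with $\gamma>0$, and a solution satisfying Assumption 3.3. The conclusions of Theorem 5.2 hold whenever*
$$\gamma\,\sigma_{d_K+d_Q}(X(0))^2\ge u_0+L(\widetilde W(0)).$$
*This inequality holds in each of the following cases:*

(i) *$h\ge d_K+d_Q$ and $X(0)X(0)^\top=\sigma^2I$, with $\sigma^2\ge(u_0+L(0))/\gamma$;*

(ii) *with probability tending to one as $h\to\infty$, for independent centered Gaussian entries of any fixed positive variance.*

**Proof sketch.** The row-space rule gives $\dot X=AX$ with $\operatorname{tr}A=0$, so the determinant is conserved. For the corollary, well-conditioned factors give enough progress to pass the threshold before their singular values can vanish (Appendix D).

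## 6 NARROW HEADS AND SCOPE

Let $\gamma_h^{\rm rk}$ be the largest margin of a contraction of rank at most $h$.

**Proposition 6.1** (Failure below full width). *Let $d\ge2$, $h=d-1$, and $\eta>0$. There is a nonempty open set of datasets with $d_K=d_Q=d$ and $\gamma_h^{\rm rk}>0$ having the following property. For each loss satisfying Assumption 3.1, there is a nonempty open set of initializations satisfying Assumption 3.2 at time zero, from which every solution has*
$$m_{\min}\big(\widetilde W(s)/\|\widetilde W(s)\|_{\rm op}\big)\le\eta\,\gamma_h^{\rm rk}\qquad(s\ge0).$$

**Proof sketch.** We extend the two-mode example of Anonymous (2027). The separating products of rank at most $d-1$ form a disconnected set, and the flow cannot leave a component with poor margin (Appendix D).

**Scope and limitations.** We do not settle the widths between $d$ and $2d-1$ for full-rank data, give a margin rate, or show that every full-rank initialization reaches the threshold. Practical heads are much narrower than $2d$, so Theorem 5.2 applies at those widths only when the data spans are small. The genericity argument does not cover repeated vocabulary embeddings or several supervised queries sharing keys. Momentum, finite steps, and approximate orthogonalization are excluded. The last restriction matters, since stabilized Newton–Schulz updates can change the limiting norm (Y. Wu et al., 2026).

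# Supplementary Material

**Conventions.** Positive constants $c,C$ may change between lines. Differential statements along trajectories hold almost everywhere.

We use the following facts about semialgebraic sets (Bochnak et al., 1998). They are closed under first-order definitions and have finite partitions into smooth manifolds. Discrete ones are finite. A nowhere dense semialgebraic subset of a manifold has smaller dimension, and semialgebraic maps do not increase dimension.

We also use Sard's theorem and its parametric form (Guillemin & Pollack, 1974): a regular value of a smooth map $f(x,a)$ is a regular value of $f(\cdot,a)$ for almost every $a$.

## A STATIONARY GEOMETRY FOR GENERIC DATA

### A.1 Stationary configurations and a spectral splitting

**Lemma A.1.** *Let $\theta\in\mathcal B$ and $\mathcal D_Y(\theta)=0$. There are $k\ge0$, matrices $U,V,R$ with $k$ orthonormal columns, and a positive diagonal $\Sigma$ such that*
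$$K=UR^\top+K_0,\qquad Q=VR^\top+Q_0,\qquad Y=U\Sigma V^\top+Y_o .$$
*In each sum, the two terms have orthogonal column spaces and orthogonal row spaces. Furthermore, $YQ_0$, $Y^\top K_0$, $Y_oQ$, and $Y_o^\top K$ vanish.*

*Proof.* A contraction attaining nuclear-norm duality for a matrix $G$ maps each right singular vector of positive singular value to the corresponding left one. Its transpose maps them back. Apply this to both zero duality gaps. With $|G|=(G^\top G)^{1/2}$, we obtain
$$\Gamma:=K^\top YQ=|YQ|=|Y^\top K|,\qquad YQ=K\Gamma,\qquad Y^\top K=Q\Gamma .$$
Write $\Gamma=R\Sigma R^\top$ in compact form, and put $U=KR$ and $V=QR$. Then $K^\top U=Q^\top V=R$, $YV=U\Sigma$, and $Y^\top U=V\Sigma$. The claims follow by subtraction. □

Call $(\theta,p)\in\mathcal B\times\mathcal P_M$ *stationary* if $\mu=m_{\min}(W)>0$, the support of $p$ consists of minimum-margin comparisons, and $\mathcal D_{\Delta(p)}(\theta)=0$.

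For such a configuration, put $Z=\Delta(p)$, $r=\operatorname{rank}Z$, and $S=\operatorname{supp}p$. Let $\Pi$ project onto $\operatorname{span}\{z_j:j\in S\}$. Lemma A.1 gives
$$Z=U\Sigma V^\top+Z_o,\qquad W=UV^\top+W_0,\qquad \mu=\operatorname{tr}\Sigma,\qquad k\ge1,\tag{A.1}$$
with $Z^\top W_0=0$ and $ZW_0^\top=0$.

The blocks of a matrix $E$ relative to $U,V$ and their complements are denoted $E_{11},E_{1\perp},E_{\perp1},E_{\perp\perp}$. We regard the last as the full matrix $(I-UU^\top)E(I-VV^\top)$. Its kernel block is $E_{00}=(I-ZZ^\dagger)E(I-Z^\dagger Z)$. Let $T_S$ be the space of vectors supported on $S$ with zero sum, and define
$$T=\{v\in T_S:\Delta(v)_{00}=0\},\qquad \mathcal C(v)=\langle\Delta(v)Z_o^\dagger\Delta(v),W_0\rangle\quad(v\in T).$$
The quadratic form $\mathcal C$ may be indefinite. We write $\ker\mathcal C$ for the kernel of its symmetric matrix.

The matrix $ZW^\top=U\Sigma U^\top$ has $k$ positive eigenvalues, and the rest are zero. For nearby $(Y,\bar W)$, let $P$ be the spectral projector of $Y\bar W^\top$ for the corresponding $k$ eigenvalues. Define the smooth functions
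$$Y_1=PY,\qquad Y_\perp=(I-P)Y,\qquad \Lambda=\langle Y_1,\bar W\rangle,\qquad g=\langle Y_\perp,\bar W\rangle .$$
Thus $\Lambda$ is the sum of those eigenvalues, and $g$ is the sum of the others. If $Y=Y\Pi$, these functions depend on $\bar W$ only through $\bar W\Pi$.

Since $\operatorname{range}P\subseteq\operatorname{range}Y$, both parts of $Y$ have columns in $\operatorname{range}Y$. Their ranks are $k$ and $\operatorname{rank}Y-k$. Commutation of $P$ with $Y\bar W^\top$, and the identity $d\Lambda=\operatorname{tr}(P\,d(Y\bar W^\top))$, give
$$Y_\perp\bar W^\top Y_1=Y_1\bar W^\top Y_\perp=0,\qquad d\Lambda=\langle dY,P^\top\bar W\rangle+\langle Y_1,d\bar W\rangle.\tag{A.2}$$

Differentiate the first identities in $Y$ at $(Z,W)$. They give $\dot Y_\perp V=0$ and $U^\top\dot Y_\perp=0$. Constancy of the rank of $Y_1$ gives $(\dot Y_1)_{\perp\perp}=0$. Hence, in direction $E$,
$$\dot Y_\perp=E_{\perp\perp},\qquad \dot Y_1=E-E_{\perp\perp}.\tag{A.3}$$

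### A.2 Generic regularity

**Lemma A.2.** *For almost every dataset and every width, the stationary configurations satisfy the following.*

(G1) *The pair $(p,W\Pi)$ takes finitely many values.*

(G2) *We have $\|W_0\Pi\|_{\rm op}<1$. Near $p$, the set $\mathcal N=\{x\in\mathcal P_M:\operatorname{supp}x=S,\ \operatorname{rank}\Delta(x)=r\}$ is a smooth manifold with tangent space $T$ at $p$.*

(G3) *If $v$ has zero sum, is supported on minimum-margin comparisons, and satisfies $\mathcal D_{\Delta(v)_{00}}(\theta)=0$, then $v\in T$.*

(G4) *If $v\in\ker\mathcal C$ and $E=\Delta(v)$ has symmetric $E_{11}$ and zero blocks $E_{1\perp},E_{\perp1}$, then $v=0$.*

(G5) *In a fixed chart of $\mathcal N$, the function $x\mapsto g(\Delta(x),W)$ has zero gradient and Hessian $2\mathcal C$ at $p$. For $q\in\mathcal N$ near $p$ and $\bar W=\bar W\Pi$ near $W\Pi$, put $Y=\Delta(q)$ and $e=\|Y_\perp\bar W^\top\|_*+\|Y_\perp^\top\bar W\|_*$. At $q$, the gradient of $g(\Delta(\cdot),\bar W)$ is $O(e)$. Its Hessian is within $O(e)$ of a symmetric matrix with the same rank as $\mathcal C$.*

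*Proof.* **Dimension count and (G1).** Restrict to queries in general position. Fix $S$ and $1\le k\le r\le n=\operatorname{rank}\Pi$. Consider tuples consisting of the queries, vectors $(b_j)_{j\in S}$, and matrices $Z_1,Z_o,W_0$ with rows in $\operatorname{range}\Pi$, subject to these conditions:

- $Z_1$ and $Z_o$ have ranks $k$ and $r-k$, with mutually orthogonal column spaces and row spaces.
- $Z:=Z_1+Z_o=\sum_{j\in S}b_jz_j^\top$, $Z^\top W_0=0$, and $ZW_0^\top=0$.
- $b_j^\top Wz_j>0$ for $j\in S$, where $W=\operatorname{polar}(Z_1)+W_0$ and the polar factor is compact.

They form a smooth semialgebraic manifold $\mathcal T$, an open subset of a tower of fibre bundles. Given the queries, the successive choices of $Z_1,Z_o,W_0,b$ have dimensions
$$dn-(d-k)(n-k),\quad (d-k)(n-k)-(d-r)(n-r),\quad (d-r)(n-r),\quad d|S|-dn .$$
Their sum is $d|S|$.

Define $\Phi$ on $\mathcal T$ by retaining the queries and setting
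$$a_j=b_j/p_j,\qquad p_j=b_j^\top Wz_j/\langle Z,W\rangle\qquad(j\in S).$$
Its domain and target have equal dimension. A stationary configuration gives a point in the fibre over its data, with $b_j=p_ja_j$ and with $W_0\Pi$ in place of $W_0$.

At each point of $\mathcal T$, consider the rank of $E\mapsto\langle EZ_o^\dagger E,W_0\rangle$ on $\{E\in\operatorname{span}(b_jz_j^\top):E_{00}=0\}$. The matrix $Z$ is in the kernel of this form, so this rank equals $\operatorname{rank}\mathcal C$.

Three semialgebraic subsets of $\mathcal T$ are nowhere dense: the set where this rank is not locally constant, the set where $\operatorname{rank}W_0<n-r$, and the set where $\|W_0\|_{\rm op}=1$. Discard their images under $\Phi$ and the critical values of $\Phi$, for all $S,k,r$. These are null sets. Over each remaining dataset, $d\Phi$ is invertible and the fibres are finite. This proves (G1).

**Property (G2).** The norm bound follows from the exclusion above and $\|W\|_{\rm op}\le1$. Let $\mathcal O=\{Y:Y=Y_{00}=Y\Pi\}$. This is the normal space at $Z$ to the rank-$r$ matrices with rows in $\operatorname{range}\Pi$.

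Suppose a nonzero $Y\in\mathcal O$ were orthogonal to $\Delta(T_S)$. Since $Y\perp Z$, it would be orthogonal to each $\Delta_j$ with $j\in S$. Adding multiples of $Y$ to $W_0\Pi$ would give an infinite fibre. Thus $v\mapsto\Delta(v)_{00}$ maps $T_S$ onto $\mathcal O$, and transversality gives the manifold claim.

**Property (G3).** Fix the queries, the vectors $(a_j)_{j\in S}$, and one of the finitely many pairs $(p,W\Pi)$. The set of $\theta\in\mathcal B$ with $\mathcal D_Z(\theta)=0$ and this value of $W\Pi$ is semialgebraic. It does not depend on $(a_j)_{j\notin S}$. Partition it into smooth manifolds.

At a point where $m_j=\mu>0$, we have $\nabla_{a_j}m_j=Wz_j\ne0$. Hence, for almost every $(a_j)_{j\notin S}$, the vector $\mu\mathbf1$ is a regular value of $(m_j)_{j\in J}$ on each manifold, for every nonempty $J\subseteq[M]\setminus S$.

Take $v$ as in (G3), put $Y=\Delta(v)_{00}$, and let $J$ contain the minimum-margin indices outside $S$. Along a two-sided curve through $\theta$ in its manifold, $UV^\top$ is fixed, $\dot W=\dot W_{00}$, and $\dot W\Pi=0$. Since $\mathcal D_Y(\theta)=0$, each factor maximizes its linear objective over the unit ball. Therefore
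$$0=\langle Y,\dot W\rangle=\sum_{j\in J}v_j\dot m_j .$$
The derivatives $\dot m_j$ can be prescribed freely, so $v_J=0$ and $Y\in\mathcal O$.

Apply Lemma A.1 to $Y$. A nonempty saturated part would give a unit vector $w\in\ker Z\cap\operatorname{range}\Pi$ with $\|Ww\|=1$, contrary to (G2). Thus $YQ=0$, so $W_0\Pi Y^\top=0$. Since $W_0\Pi$ has rank $n-r$, it is injective on $\ker Z\cap\operatorname{range}\Pi$. Hence $Y=0$ and $v\in T$.

Failure of (G3) is a semialgebraic condition on the data, so Fubini's theorem makes the exceptional set null. We take the union over $h$.

**Property (G4).** Construct a curve in $\mathcal T$ with fixed queries and $Z_1(\xi)=U(\Sigma+\xi E_{11})V^\top$. Its polar factor is constant. Because $E_{00}=0$, we can choose $Z_o(\xi)$ of rank $r-k$ in the complementary block, with derivative $E_{\perp\perp}$. We can then choose $\dot b_j=v_ja_j$.

For $Y\in\mathcal O$, let $W_0(\xi)$ be the projection of $W_0\Pi+\xi Y$ onto the kernel block of $Z(\xi)$. Its derivative is
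$$\dot W_0=Y-(Z_o^\dagger)^\top E^\top W_0\Pi-W_0E^\top(Z_o^\dagger)^\top .$$
For $w\in T$, its pairing with $\Delta(w)$ is $-2\mathcal C(v,w)=0$. Since $T$ is the kernel of $w\mapsto\Delta(w)_{00}$, we can choose $Y$ to make the pairing vanish on all of $T_S$.

All margins indexed by $S$ then have the same derivative. The weights defining $\Phi$ therefore have derivative $v$, so $\dot a_j=0$. Invertibility of $d\Phi$ forces $\dot b=0$, and hence $v=0$.

**Property (G5).** First suppose that, in orthogonal blocks indexed by $1,o,0$,
$$Z=\operatorname{diag}(Z_1,Z_o,0),\qquad W=\operatorname{diag}(W_1,0,W_0),$$
with $Z_1,Z_o,W_1$ invertible. Along a smooth rank-$r$ curve $Y=Z+\xi E+O(\xi^2)$, the vanishing Schur complement gives
$$Y_{00}=\xi^2\big(E_{01}Z_1^{-1}E_{10}+E_{0o}Z_o^{-1}E_{o0}\big)+O(\xi^3).$$
All blocks of $G=YW^\top$ except $G_{11}$ are $O(\xi)$. Its invariant subspace for the small eigenvalues is the graph of $-G_{11}^{-1}G_{1\perp}+O(\xi^2)$. Consequently,
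$$g=\operatorname{tr}(G_{\perp\perp}-G_{\perp1}G_{11}^{-1}G_{1\perp})+O(\xi^3)=\xi^2\langle E_{0o}Z_o^{-1}E_{o0},W_0\rangle+O(\xi^3).\tag{A.4}$$
This proves the first claim. The quadratic term does not involve $W_1$.

For general $(q,\bar W)$, choose $A_L,A_R$ near the identity and make the substitutions
$$a_j\mapsto A_La_j,\qquad z_j\mapsto A_R^\top z_j,\qquad \bar W\mapsto A_L^{-\top}\bar WA_R^{-\top}.$$
They conjugate $Y\bar W^\top$ and $\bar W^\top Y$, and leave $g$ unchanged. We choose them so that the leading spectral projectors of these two matrices become $UU^\top$ and $VV^\top$. Both $Y$ and $\bar W$ are then block diagonal.

The lower block $Y_\perp$ has rank $r-k$ and is near $Z_o$. Projecting the lower block of $\bar W$ onto the kernel block of $Y$ therefore changes $\bar W$ by $O(e)$. After this change, (A.4) applies. The gradient is zero, and the Hessian is twice the form $\mathcal C$ at a nearby point of $\mathcal T$. That point has $b_j=q_jA_La_j$ and the new kernel block restricted to the transformed query span. Local constancy of the rank and smoothness of $g$ finish the proof. □

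### A.3 Curvature of the saturated dissipation

For $x\in\mathbb R^M$ near $p$, let $Z_1(x)$ and $Z_\perp(x)$ be the two parts of $\Delta(x)$ at the product $W$. Define
$$D_1(x,\theta)=\mathcal D_{Z_1(x)}(\theta).$$
This function is smooth near a stationary configuration, because both nuclear norms are evaluated on matrices of constant rank $k$. It is nonnegative for $\theta\in\mathcal B$ and vanishes at the configuration. In particular, $\nabla_xD_1=0$ there.

**Lemma A.3.** *For data as in Lemma A.2, the Hessian of $D_1(\cdot,\theta)$ at $p$ is positive definite on $\ker\mathcal C$.*

*Proof.* The Hessian is positive semidefinite. Suppose it vanishes on $v\in\ker\mathcal C$. Put $E=\Delta(v)$ and $Y=Z_1(p+\xi v)$, so that $\mathcal D_Y(\theta)=o(\xi^2)$.

For a compact SVD $YQ=\sum_i\sigma_iu_ir_i^\top$, the first duality gap is at least $\frac12\sum_i\sigma_i\|Kr_i-u_i\|^2$. Thus $Kr_i=u_i+o(\xi)$, and $YW^\top$ is symmetric up to $o(\xi)$. The second gap gives the same conclusion for $Y^\top W$. By (A.3),
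$$E_{11}=E_{11}^\top,\qquad E_{\perp1}=W_0E_{1\perp}^\top,\qquad E_{1\perp}^\top=W_0^\top E_{\perp1}.$$
The rows of $E_{1\perp}$ lie in $\operatorname{range}\Pi$. Since $\|W_0\Pi\|_{\rm op}<1$ and $\|W_0\|_{\rm op}\le1$, both off-diagonal blocks vanish. Now (G4) gives $v=0$. □

## B PROOF OF THEOREM 4.1(a): CONVERGENCE OF THE WEIGHTS

**Lemma B.1.** *For any dataset and any loss satisfying Assumption 3.1, there are constants $u_0>C_0>0$, independent of $h$, with the following property. If $u(s)=m_{\min}(\widetilde W(s))$ satisfies $u(s_0)\ge u_0$, then*
$$u(s)\ge(u(s_0)-C_0)\,\tau(s)^2/\tau(s_0)^2\qquad(s\ge s_0).$$

*Proof.* Above a fixed level $u_1>0$, the function $f=-\log(L-L_\infty)$ satisfies $|f-u|\le C_1$. There,
$$\dot f=(1+O(e^{-u}))\big(\|\Delta(\hat p)\widetilde Q\|_*+\|\Delta(\hat p)^\top\widetilde K\|_*\big)\ge\frac{2(f-C_2)}{\tau}$$
for some $C_2\ge C_1$, since each nuclear norm is at least $\langle\Delta(\hat p),\widetilde W\rangle/\tau\ge u/\tau$. Hence $(f-C_2)/\tau^2$ is nondecreasing. This gives the bound with $C_0=C_1+C_2$. Choosing $u_0>C_0+u_1$ prevents a return to level $u_1$. □

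Fix data as in Lemma A.2 and a solution passing the threshold. Define
$$p_j\propto\pi_je^{-m_j(W)/\varepsilon},\qquad F=-\varepsilon\log\sum_j\pi_je^{-m_j(W)/\varepsilon},\qquad \omega(t)=e^{-t^2}.$$
Lemma B.1 gives $|p-\hat p|=O(e^{-c/\varepsilon})=O(\omega)$. Also $|F-m_{\min}(W)|=O(\varepsilon)$. Differentiation and (3.3) yield
$$F'=\langle\Delta(p),W'\rangle-2\varepsilon D_{\rm KL}(p\|\pi)\ge\mathcal D_{\Delta(p)}(\theta)-2\varepsilon D_{\rm KL}(p\|\pi)-C\omega.\tag{B.1}$$
Since $F$ is bounded, it converges and the dissipation is integrable. Its limit $\mu$ is positive by Lemma B.1.

Let $\Omega$ be the compact connected set of accumulation points of $\theta(t)$. Any limit of $(\theta,p)$ along times $t\to\infty$ where the dissipation tends to zero is stationary, because the weights of nonminimal comparisons vanish. Every point of $\Omega$ arises in this way. Indeed, $\theta$ is Lipschitz, and integrability supplies such times within $o(1)$ of any sequence tending to infinity.

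For fixed $\theta$, its stationary weights form a convex set. By (G1), this set is finite, hence a singleton for $\theta\in\Omega$. The finitely many values of $(p,W\Pi)$ therefore partition $\Omega$ into closed sets. Connectedness leaves one value $(p^\star,W^\star)$. Thus $W(t)\Pi\to W^\star$, and (A.1) gives $\|W(t)\|_{\rm op}\to1$.

It remains to control $p$ at all large times. Since $(m_j/\varepsilon)'=(m_j'+2m_j)/\varepsilon$,
$$\varepsilon\frac d{dt}D_{\rm KL}(p^\star\|p)=\langle\Delta(p^\star)-\Delta(p),W'+2W\rangle\le-\mathcal D_{\Delta(p)}(\theta)+o(1).$$
Here we used (3.3), $\mathcal D_{\Delta(p^\star)}(\theta)\to0$, and $\langle\Delta(p^\star),W\rangle-m_{\min}(W)\to0$.

Fix $\eta>0$. By compactness and uniqueness of the limiting stationary weights, the dissipation is bounded below by a positive constant at all large times when $D_{\rm KL}(p^\star\|p)\ge\eta$. The relative entropy then decreases at rate at least $c/\varepsilon$. It eventually enters $[0,\eta]$ and cannot leave. Hence $p\to p^\star$ and $\hat p\to p^\star$. □

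## C PROOF OF THEOREM 4.1(b): RANK COLLAPSE

We use the notation of Appendix A at $p^\star$. The matrices $Z$, $Z_o$, $UV^\top$, the manifold $\mathcal N$, and the form $\mathcal C$ are determined by $(p^\star,W^\star)$. They are therefore common to all points of $\Omega$. Derivative bounds are uniform by compactness.

For large $t$, let $q(t)$ be the nearest point of $\mathcal N$ to $p(t)$. Define
$$\rho=|p-q|+\|Z_\perp(q)Q\|_*+\|Z_\perp(q)^\top K\|_* .$$
The matrix $Z_\perp(q)$ has rank $r-k$ and tends to $Z_o$, so its pseudoinverse is bounded. Thus $\rho\to0$ and
$$g(\Delta(q),W)=\operatorname{tr}\big[(K^\top Z_\perp)Z_\perp^\dagger(Z_\perp Q)\big]=O(\rho^2).\tag{C.1}$$

### C.1 Sharp dissipation and slow coefficients

**Lemma C.1.** *For large $t$, $\mathcal D_{\Delta(p)}(\theta)\ge D_1(q,\theta)+c\rho-C\omega$.*

*Proof.* The difference $\mathcal D_{\Delta(p)}-D_1(q,\theta)$ is $O(\rho)$, which settles times with $\rho<\omega$. If the claim fails, there is a sequence of times tending to infinity with $\rho\ge\omega$ and
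$$\limsup\ \big(\mathcal D_{\Delta(p)}(\theta)-D_1(q,\theta)\big)/\rho\le0 .$$
Pass to a subsequence on which
$$\theta\to\theta_\infty,\qquad \frac{p-q}\rho\to v,\qquad \frac{Z_\perp(p)Q}\rho\to Y_K,\qquad \frac{Z_\perp(p)^\top K}\rho\to Y_Q .$$
The vector $v$ has zero sum, and $v\perp T$ by the choice of $q$. It is supported on minimum-margin comparisons of $\theta_\infty$, since the other weights are $O(e^{-c/\varepsilon})=o(\omega)$. With $E=\Delta(v)$, (A.3) gives
$$Z_\perp(p)=Z_\perp(q)+\rho\,(E_{\perp\perp}+o(1)).\tag{C.2}$$

Multiply the first identities in (A.2) by $Q$ or $K^\top$ as needed, divide by $\rho$, and take limits. This gives
$$U^\top Y_K=0,\qquad Y_KR=0,\qquad V^\top Y_Q=0,\qquad Y_QR=0 .$$
The column and row spaces of $Z_1(p)Q$ tend to the ranges of $U$ and $R$. The nuclear norm is additive for matrices with orthogonal column and row spaces, so
$$\|\Delta(p)Q\|_*=\|Z_1(p)Q\|_*+\rho\|Y_K\|_*+o(\rho).$$
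The same argument applies to the other factor.

By (C.1) and (C.2), $\langle Z_\perp(p),W\rangle/\rho\to\langle E_{00},W_\infty\rangle$. Moreover, $D_1(p,\theta)-D_1(q,\theta)=o(\rho)$ because $\nabla_xD_1\to0$. We conclude that
$$\|Y_K\|_*+\|Y_Q\|_*-2\langle E_{00},W_\infty\rangle\le0.\tag{C.3}$$

The orthogonal projector onto $\ker\Delta(q)^\top$ annihilates $Z_\perp(q)$. Applying it to (C.2) shows that $\|Y_K\|_*\ge\|E_{00}Q_\infty\|_*$. Similarly, $\|Y_Q\|_*\ge\|E_{00}^\top K_\infty\|_*$. Thus $\mathcal D_{E_{00}}(\theta_\infty)=0$.

Property (G3) gives $v\in T$, so $v=0$. Then (C.3) gives $Y_K=Y_Q=0$. By (C.2), all three terms defining $\rho$ are $o(\rho)$, a contradiction. □

The factor velocities need not tend to zero. The next lemma shows that their persistent part does not affect the saturated gradients.

**Lemma C.2.** *As $t\to\infty$ and $x\to p^\star$,*
$$\partial_t\nabla_x\Lambda(\Delta(x),W(t))\to0,\qquad \partial_t\nabla_xD_1(x,\theta(t))\to0 .$$

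*Proof.* Along any sequence, pass to limits $\theta_\infty$ of $\theta$ and $\theta^+$ of $\theta'+\theta$. The components of $\theta^+$ attain nuclear-norm duality for $ZQ_\infty=U\Sigma R^\top$ and $Z^\top K_\infty=V\Sigma R^\top$. They are therefore $UR^\top$ and $VR^\top$ plus complementary blocks.

The segment $\theta_\xi=(1-\xi)\theta_\infty+\xi\theta^+$ lies in $\mathcal B$ and has the same block form. For small $\xi\ge0$, the splitting at $(Z,W_\xi)$ has $Z_1=U\Sigma V^\top$ and $P^\top W_\xi=UV^\top$. By (A.2), $\nabla_x\Lambda$ is constant along the segment.

Also $D_1(p^\star,\theta_\xi)=0$. Since this is a minimum in $x$, we have $\nabla_xD_1(p^\star,\theta_\xi)=0$. Both gradients thus have zero derivative in direction $\theta^+-\theta_\infty$. Smoothness proves the claim. □

### C.2 Reduction to the kernel of $\mathcal C$

For $x\in\mathcal N$, define
$$\Theta(x,t)=\Lambda(\Delta(x),W)+\varepsilon D_{\rm KL}(x\|\pi),\qquad \Psi(x,t)=D_1(x,\theta)-2\varepsilon D_{\rm KL}(x\|\pi).$$
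Equations (A.2) and (3.3), together with the definition of $p$, give
$$\partial_t\Theta\le\Psi,\qquad \Theta(x,t)=F+\varepsilon D_{\rm KL}(x\|p)-g(\Delta(x),W).\tag{C.4}$$

Choose coordinates $(\alpha,\beta)$ on $\mathcal N$, centered at $p^\star$, whose $\beta$ directions at the center span $\ker\mathcal C$. Either group may be empty, in which case the corresponding steps are omitted. By (C.1), (C.4), and (G5),
$$F-\Theta(q,t)=o(\rho),\qquad \nabla\Theta(q,t)=O(\rho),\qquad \nabla^2\Theta(q,t)=\bar C+\varepsilon\mathcal I+O(\rho).\tag{C.5}$$
Here $\mathcal I=\sum_{j\in S}\nabla x_j\nabla x_j^\top/q_j$ is uniformly positive definite. The symmetric matrix $\bar C$ has rank $\dim\alpha$ and tends to $-2\mathcal C$.

The function $\Theta$ is smooth in $(x,W\Pi,\varepsilon)$. At $(p^\star,W^\star,0)$ it has zero gradient in $x$ and Hessian $-2\mathcal C$. The implicit function theorem therefore solves $\nabla_\alpha\Theta=0$ by $\alpha=\alpha(\beta,t)$. As $\beta\to0$ and $t\to\infty$,
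$$\alpha\to0,\qquad \partial_\beta\alpha\to0,\qquad \partial_t\alpha=-(\nabla_\alpha^2\Theta)^{-1}\partial_t\nabla_\alpha\Theta\to0 ,$$
where the last limit uses Lemma C.2. The derivatives $\partial_\beta^2\alpha$ and $\partial_t\partial_\beta\alpha$ are bounded.

Let $\vartheta(\beta,t)$ and $\psi(\beta,t)$ be the restrictions of $\Theta$ and $\Psi$ to this graph. Since $\nabla_\alpha\Theta=0$ there, $\partial_t\vartheta\le\psi$. The chain rule, the limit $\nabla\Psi\to0$, and Lemmas A.3 and C.2 give
$$\nabla^2\psi\succeq cI,\qquad \nabla\psi(0,t)\to0,\qquad \partial_t\nabla\psi\to0.\tag{C.6}$$
The first bound holds on a fixed small ball for large $t$. The last limit is taken as $\beta\to0$ and $t\to\infty$.

Write $(\alpha_q,\beta_q)$ for the coordinates of $q$. By (C.5), $\alpha_q-\alpha(\beta_q,t)=O(\rho)$. Consequently,
$$F-\vartheta(\beta_q,t)=o(\rho),\qquad \nabla\vartheta(\beta_q,t)=O(\rho),\qquad \Psi(q,t)-\psi(\beta_q,t)=o(\rho).\tag{C.7}$$

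The Hessian of $\vartheta$ is the Schur complement of the $\alpha$ block of $\nabla^2\Theta$. That complement is exactly zero for $\bar C$, because $\bar C$ has rank $\dim\alpha$ and an invertible $\alpha$ block. For $\bar C+\varepsilon\mathcal I$, it is $\varepsilon(\mathcal I_{\beta\beta}+o(1))$. Hence
$$\nabla^2\vartheta(\beta_q,t)=H(t)+O(\rho),\qquad c\varepsilon I\preceq H(t)\preceq C\varepsilon I.\tag{C.8}$$
We make $H$ continuous by defining it as the nearest point to $\nabla^2\vartheta(\beta_q,t)$ in this convex set of symmetric matrices.

Finally, $D_{\rm KL}(p\|\pi)\le D_{\rm KL}(q\|\pi)+C\rho$. The terms indexed by $S$ are Lipschitz, and the others are nonpositive for large $t$. Equations (B.1) and (C.7) and Lemma C.1 now give
$$F'\ge\psi(\beta_q,t)+c\rho-C\omega.\tag{C.9}$$

### C.3 The reference flow

By (C.6), $\psi(\cdot,t)$ has a unique minimizer $y_*(t)$ in the small ball, and $y_*(t)\to0$. For a large starting time $t_1$, solve
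$$H(t)y'=-\nabla\psi(y,t),\qquad y(t_1)=y_*(t_1).\tag{C.10}$$
We claim that $y$ exists for all $t\ge t_1$, with $y\to0$ and $y'\to0$.

Put $w=\psi(y,t)-\psi(y_*,t)$. It is comparable to both $|y-y_*|^2$ and $|\nabla\psi(y,t)|^2$. Let $\zeta(t)$ be the supremum of $|\partial_t\nabla\psi|$ on the segment from $y_*$ to $y$. Then
$$w'\le-\frac c\varepsilon w+C\zeta(t)\sqrt w .$$
Since $\zeta$ is bounded and $\varepsilon'=-2\varepsilon$, scalar comparison gives $\sqrt w\le C\varepsilon$ for large $t_1$. Thus $y$ stays in the ball and tends to zero.

Now (C.6) gives $\zeta\to0$, and the same comparison gives $\sqrt w=o(\varepsilon)$. Therefore $|y'|\le C\sqrt w/\varepsilon\to0$.

### C.4 The energy estimate

Define
$$\mathcal E=F-\vartheta(y,t),\qquad \delta=\beta_q-y,\qquad \mathcal R=\rho+|\delta|^2 .$$
Then $\mathcal R\to0$. Taylor expansion at $\beta_q$, using (C.7) and (C.8), gives
$$|\mathcal E|\le o(\rho)+C\big(\rho|\delta|+\varepsilon|\delta|^2+|\delta|^3\big)=o(\mathcal R),\qquad \nabla\vartheta(y,t)=-H\delta+O(\mathcal R).$$
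By (C.9), $\partial_t\vartheta\le\psi$, and strong convexity of $\psi$,
$$\begin{aligned}\mathcal E'&\ge c\rho+\psi(\beta_q,t)-\psi(y,t)-\langle\nabla\vartheta(y,t),y'\rangle-C\omega\\ &\ge c\mathcal R+\langle\nabla\psi(y,t)+Hy',\delta\rangle-C|y'|\mathcal R-C\omega .\end{aligned}$$
The inner product vanishes by (C.10). Since $y'\to0$, we obtain $\mathcal E'\ge c\mathcal R-C\omega$ for large $t$.

Integrate to infinity, using $\mathcal E\to0$. The tail $\mathcal J(t)=\int_t^\infty\mathcal R$ satisfies
$$c\,\mathcal J(t)\le|\mathcal E(t)|+C\omega(t)=o(\mathcal R(t))+C\omega(t).$$
For each $\lambda>0$, it follows that eventually $\mathcal J'\le-\lambda\mathcal J+C\lambda\omega$. Thus $\mathcal J(t)=O(e^{-\lambda t})$ for every $\lambda$.

If $Z_o=0$, then $\gamma\le\|Z\|_*=\operatorname{tr}\Sigma=\mu\le\gamma$. This is the first alternative of the theorem.

If $Z_o\ne0$, then $Z_\perp(q)$ is bounded away from zero. Its columns and rows lie in the two data spans. Therefore
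$$\chi(t):=\sigma_{d_K}(B_K^\top K)+\sigma_{d_Q}(B_Q^\top Q)\le C\rho(t).$$
The function $\chi$ is nonnegative and Lipschitz, so $\chi(t)^2\le C\int_t^\infty\chi\le C\mathcal J(t)$. Multiplying by $\tau=\tau_0e^t$ gives (4.1). □

## D PROOFS FOR SECTIONS 5 AND 6

**Proof of Lemma 5.1.** While $X$ has full row rank, Assumption 3.3 gives
$$\dot X=AX,\qquad A=\begin{pmatrix}0&\dot{\widehat K}\widehat Q^\dagger\\ \dot{\widehat Q}\widehat K^\dagger&0\end{pmatrix},\qquad \frac d{ds}\log\det(XX^\top)=2\operatorname{tr}A=0 .$$
By continuity, rank cannot be lost in finite time. Every singular value of $X$ is at most $\sqrt2\,\tau$, and their product is constant. This gives the lower bound. □

**Existence under the row-space rule.** On the open set where $X$ has full row rank, the row-space projectors are continuous. The velocities allowed by (3.2) and Assumption 3.3 thus form nonempty compact convex sets with closed graph. Such an inclusion has local solutions (Aubin & Cellina, 1984, Chapter 2). Bounded speed and Lemma 5.1 extend them for all time.

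**Proof of Theorem 5.2.** Each singular value in (4.1) is at least $\sigma_{d_K+d_Q}(X)$. Lemma 5.1 therefore excludes (4.1), and Theorem 4.1 gives $\mu=\gamma=\|\Delta(p^\star)\|_*$. The remaining claims follow from $\|W\|_{\rm op}\to1$ and compactness. □

**Proof of Corollary 5.3.** For (3.1), the gradient coefficients are positive and sum to $\sum_i(1-e^{-\ell_i})\ge1-e^{-L}$. Put $f=-\log(e^L-1)$ and $\sigma=\sigma_{d_K+d_Q}(X(0))$. Each factor moves at speed at most one in operator norm. Hence, for $0\le s\le\sigma$,
$$\dot f\ge\|\Delta(\hat p)\widetilde Q\|_*+\|\Delta(\hat p)^\top\widetilde K\|_*\ge2\gamma(\sigma-s).$$
Since $-L\le f\le m_{\min}(\widetilde W)$, the margin at time $\sigma$ is at least $\gamma\sigma^2-L(\widetilde W(0))\ge u_0$. Theorem 5.2 applies.

In case (i), $\widehat K(0)\widehat Q(0)^\top=0$, so all initial margins vanish. In case (ii), with variance $\nu^2$, we have $XX^\top/h\to\nu^2I$ in probability. The initial margins and loss are $O(\sqrt h)$ in probability, which proves the claim. □

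**Proof of Proposition 6.1.** Fix $0<\kappa<1$, and put $v_\pm=e_1\pm\kappa e_2$, $I_1=\{1,2\}$, and $I_2=\{3,\dots,d\}$. Use one sequence with one competitor for each comparison
$$vv^\top,\qquad v(v\pm e_i)^\top,\qquad e_i(e_i\pm4d\,e_l)^\top\qquad(v\in\{v_+,v_-\},\ i\in I_2,\ l\ne i).$$
The rank-$(d-1)$ contractions $I-e_2e_2^\top$ and $I-e_1e_1^\top$ have margins $1$ and $\kappa^2$.

Let $W$ be a contraction of rank at most $d-1$ with positive margins. For $i\in I_2$ and $l\ne i$, we have $|W_{il}|<W_{ii}/(4d)$. A Neumann series shows that $W_{I_2I_2}$ is invertible and that $Y=W_{I_2I_2}^{-1}W_{I_2I_1}$ has $\ell_1$ operator norm at most $1/3$.

The Schur complement $G=W_{I_1I_1}-W_{I_1I_2}Y$ has rank at most one, so write $G=xy^\top$. When $d=2$, take $G=W$. Then $|G_{22}|\le4/3$ and
$$v_\pm^\top Gv_\pm=v_\pm^\top W(v_\pm-Yv_\pm)\ge m_{\min}(W)>0,$$
because the middle expression is a convex combination of margins.

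The continuous quantity
$$v_+^\top GG^\top v_-=\|y\|^2(x_1^2-\kappa^2x_2^2)$$
therefore never vanishes on these products. It is negative at $I-e_1e_1^\top$. Wherever it is negative, positivity of both $v_\pm^\top Gv_\pm$ gives $|x_1|<\kappa|x_2|$ and $|y_1|<\kappa|y_2|$. Thus
$$m_{\min}(W)\le4\kappa^2|G_{22}|<6\kappa^2 .$$

Now perturb the tokens so that each comparison changes by less than $\kappa^2/8$ in nuclear norm and the spans stay full. This gives an open set of datasets with $\gamma_h^{\rm rk}\ge7/8$.

Initialize at $\tau_0\theta_0$, where $\theta_0$ is in the interior of $\mathcal B$ and close to $K=Q=[e_2,\dots,e_d]$. For large $\tau_0$, the threshold holds initially, and Lemma B.1 keeps the perturbed margin of $W(t)$ above $\kappa^2/2$. The unperturbed margins stay positive, so the sign above stays negative.

The same sign holds for $W/\|W\|_{\rm op}$. Its perturbed margin is therefore at most $7\kappa^2\le8\kappa^2\gamma_h^{\rm rk}$. Choosing $8\kappa^2\le\eta$ completes the proof. □
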